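# Smoothed evaluation complexity of nonlinear programming without constraint qualifications: polynomial for inequalities, not for equalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations of the problem functions and their first two derivatives needed to locate a local minimizer of a nonconvex program whose linear objective term and right-hand sides are randomly perturbed. Let $N$ bound the dimension, the size of the data and the reciprocal of the noise level.

Suppose that all constraints are inequalities, the Hessians are $\nu$-Hölder, and a level set of the constraint violation is bounded. We give a randomized method that, from any fixed initial guess and with probability $1-O(1/N)$, reaches accuracy $\varepsilon$ in $N^{O(1/\nu)}+O(\nu^{-1}\log\log(1/\varepsilon))$ evaluations. Its limit is a strict local minimizer, or else an infeasible point that is nearly stationary for the violation. The second case is excluded if the initial guess is feasible. No constraint qualification or second order condition is assumed. Each step minimizes a nonconvex model globally, and the cost of doing so is not counted.

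Two lower bounds hold for all randomized algorithms. The exponent $1/\nu$ is optimal up to a constant factor. With a single equality constraint, $2^{\Omega(\sqrt n)}$ evaluations can be necessary in the same perturbation model, even with Lipschitz Hessians and a regular initial guess.

*Key words:* Nonlinear programming, smoothed analysis, evaluation complexity, constraint qualification, lower bounds.

## 1. Introduction

Griva, Shanno, Vanderbei and Benson [13] asked for a convergence theory of nonconvex programming whose hypotheses concern the problem and not the iterates. They assumed a coercive constraint violation, Lipschitz Hessians, and the standard second order conditions at all minima. Their interior-point method is designed to descend to a local minimum and then converge quadratically. From an arbitrary initial guess, their theorem gives stationarity for the violation, and first order optimality if the limit is feasible. It does not bound the time needed to reach the fast local phase, and equality constraints are left for later work.

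Worst-case bounds are now known for approximate critical points [7, 14]. For nonconvex inequality constraints, Hinder and Ye [15] obtain approximate Fritz John points by a barrier method. These bounds are polynomial in $1/\varepsilon$, as they must be in high dimension [6]. They do not place an iterate near a local minimizer, and doing so is NP-hard already for quadratic programs [1].

For sufficiently smooth or semi-algebraic data, the second order conditions hold after almost every linear perturbation of the objective and shift of the right-hand sides [11, 18]. These genericity theorems provide no constants. It is therefore natural to turn to smoothed analysis [17]. Such an analysis is available for combinatorial local search [2, 12], and Cortild and Cartis [9] have developed one for convex and gradient-dominated objectives. We know of no published smoothed bound for local minimizers of general nonconvex programs.

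This paper identifies assumptions under which such a bound holds and shows that two of them cannot be removed. The number $N$ and the perturbation model are specified in Section 3.

* For any number of nonconvex inequalities with $\nu$-Hölder Hessians and a bounded level set of the violation, the fast local phase is reached after $N^{O(1/\nu)}$ evaluations with high probability. From a feasible initial guess the limit is a strict local minimizer. Bounded multipliers and quadratic growth are conclusions, not hypotheses (Theorem 1).
* Every algorithm needs $N^{\Omega(1/\nu)}$ evaluations on some such problem. If the Hessians are only bounded, it needs $2^{\Omega(\sqrt n)}$ (Theorem 2).
* With one equality constraint, $2^{\Omega(\sqrt n)}$ evaluations can be needed to come within distance $1/2$ of any KKT point, although $\nu=1$ and $N=n^{O(1)}$ (Theorem 3).

All three are results on evaluation complexity in the sense of [7]. Our method is not the interior-point method of [13], and we do not claim polynomial running time.

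Several ingredients have precedents. Random walk perturbations are used in online learning [10]. The isolation of a global optimum by noise is central to [5]. Multiplier bounds for almost all relaxations of inequality constraints go back to [8]. Anitescu [3] proved local convergence of order $3/2$ under quadratic growth and the Mangasarian–Fromovitz condition.

The lower bounds use the zero-chain argument of [6], chains with negative curvature as in [4], and a constraint in the spirit of Whitney's example [19]. Lemma 7 is a smooth relative of a hardness result of Kornowski and Shamir [16].

## 2. Problem formulation

Except in Theorem 3, we consider

$$\min\ f(x)+a^Tx,\qquad \text{s.t. } h(x)\ge b, \tag{1}$$

where $x\in\mathbb R^n$, $h=(h_1,\dots,h_m)$, and the pair $(a,b)$ is random. An *evaluation* returns the values, gradients and Hessians of all problem functions at one point. Unmarked norms are Euclidean, and $e=(1,\dots,1)^T$. For $\beta>0$ put

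$$V(x,b)=\max\{0,\ \max_i (b_i-h_i(x))\},\qquad \Phi(x,a,b)=f(x)+a^Tx+\beta V(x,b).$$

At a local minimizer $x$ of $\Phi(\cdot,a,b)$, the first order condition for a maximum of smooth functions gives $y\ge0$ with

$$\nabla f(x)+a=\sum_i y_i\nabla h_i(x),\qquad \sum_i y_i\le\beta . \tag{2}$$

Here $y_i=0$ unless $b_i-h_i(x)=V(x,b)$, and $\sum_i y_i=\beta$ if $V(x,b)>0$.

## 3. Assumptions

Fix an initial guess $x^0$, an exponent $0<\nu\le1$ and a number $N\ge\max\{n,100\}$.

**B1.** There is $R\le N$ such that $V(x,0)\le V(x^0,0)+5$ implies $\|x\|\le R-1$. We write $\mathcal B=\{x:\|x\|\le R\}$.

**B2.** Each function $F\in\{f,h_1,\dots,h_m\}$ is twice continuously differentiable, and on $\mathcal B$

$$|F|\le N,\qquad \|\nabla F\|\le N,\qquad \|\nabla^2F(x)-\nabla^2F(x')\|\le N\|x-x'\|^\nu .$$

**B3.** For all $u\in\mathbb R^n$ and $t\in\mathbb R$, the total variation distance between the laws of $(a,b)$ and $(a+u,b+te)$ is at most $N(\|u\|+|t|)$. Also, $\|a\|\le1$ and $\|b\|_\infty\le1$ hold with probability at least $1-1/N$.

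The coercivity condition (5) of [13] and its Lipschitz assumption (A5) imply B1 and B2, with $\nu=1$ and some $N$. We do not use the other assumptions of [13].

Assumption B3 holds if the entries of $(a,b)$ are independent and uniform on $[-\sigma,\sigma]$, with $\sigma\le n^{-1/2}$ and $N\ge(n+m)/\sigma$. It also holds for independent Gaussian entries of small variance. One may instead shift all constraints by the same random number, and then none of our bounds depends on $m$.

## 4. The algorithm

For $x\in\mathcal B$ let $B(x,\rho)=\{x'\in\mathcal B:\|x'-x\|\le\rho\}$. The *model* of $\Phi$ at $x$ is obtained by replacing $f$ and all $h_i$ with their second order Taylor polynomials at $x$. By B2, its error on $B(x,\rho)$ is at most $\beta N\rho^{2+\nu}$ when $\beta\ge1$.

Let $\mathrm{Step}(x,\rho,a,b)$ return, by a fixed measurable rule, a point $\hat x\in B(x,\rho)$ that minimizes the model on this set to within $\beta N\rho^{2+\nu}$. Then

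$$\Phi(\hat x,a,b)\le\min_{B(x,\rho)}\Phi(\cdot,a,b)+3\beta N\rho^{2+\nu}. \tag{3}$$

Choose any $\beta\ge N^7$ and set

$$T=\lceil\beta^{20/\nu}\rceil,\qquad s=N^{-3}T^{-1/2},\qquad \tau=N^{-3}T^{-1},\qquad r=\beta N^{14}s .$$

Since $r=\beta N^{11}T^{-1/2}$, we have

$$2\beta^{-10/\nu}\le r\le\beta^{-7/\nu},\qquad 3\beta NTr^{2+\nu}=3\beta^3N^{23}r^\nu\le1. \tag{4}$$

No attempt has been made to reduce these exponents.

The method follows a random path of problems, on which the linear term performs a random walk and the constraints are steadily relaxed. The path passes through the given problem at a random time $\theta$ that the iterates cannot foresee. Over the whole path, $\Phi$ can decrease only by a bounded amount in expectation. A long step, or a small positive violation, would release too much decrease to be present at a typical time.

> **Initialization:**
> Draw $\xi_1,\dots,\xi_T$ uniformly from $[-s,s]^n$ and $\theta$ uniformly from $[0,T)$, all independently. Set $k=\lfloor\theta\rfloor$ and $x_0=x^0$.
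> Set $W_t=\xi_1+\dots+\xi_t$, $\;a_t=a-W_{k+1}+W_t$ and $\;b_t=b+(\theta-t)\tau e$.
>
> **Phase 1:** For $t=0,\dots,k-1$:
> compute $\hat x=\mathrm{Step}(x_t,r,a_{t+1},b_{t+1})$;
> let $x_{t+1}$ minimize $\Phi(\cdot,a_{t+1},b_{t+1})$ among $\hat x$, $x_t$ and $x^0$.
>
> **Phase 2:** Set $z_0=x_k$ and $\rho_0=r/4$. While $\rho_j>\varepsilon$, set
> $z_{j+1}=\mathrm{Step}(z_j,\rho_j,a,b)$ and $\rho_{j+1}=\beta^{5/2}\rho_j^{1+\nu/2}$.
>
> **Output** the last $z_j$.

*Fig. 1. The random path method.*

The vector $b_t$ is defined for real $t$, and $(a_{k+1},b_\theta)=(a,b)$. The method needs only the perturbed functions, not $a$ and $b$ separately. Each step uses one new evaluation.

## 5. Convergence analysis

Assumptions B1–B3 are in force throughout this section.

We first reverse the order in which the data are generated. In the *forward model*, $(a_0,b_0)$ has the law given in B3 and is independent of $\xi=(\xi_1,\dots,\xi_T)$ and $\theta$. We put $a_t=a_0+W_t$ and $b_t=b_0-t\tau e$, and the problem to be solved has data $(a_{k+1},b_\theta)$.

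**Lemma 1** *The laws of $(a_0,b_0,\xi,\theta)$ in Figure 1 and in the forward model differ by at most $1/N$ in total variation.*

**Proof.** In Figure 1, $(a_0,b_0)=(a-W_{k+1},\,b+\theta\tau e)$. Condition on $(\xi,\theta)$ and apply B3. Since $\mathbb E\|W_t\|^2\le nTs^2\le N^{-5}$ for $t\le T$, the distance is at most $N(N^{-5/2}+N^{-3})\le1/N$. ∎

In Lemmas 2–4 we work in the forward model, with fixed $(a_0,b_0)$ satisfying $\|a_0\|\le1$ and $\|b_0\|_\infty\le1$. For the analysis we continue Phase 1 through all $t<T$. Then $x_t$ depends only on $\xi_1,\dots,\xi_t$, and the whole sequence is independent of $\theta$. Write

$$B_t=B(x_t,r),\qquad E_t=\Phi(x_t,a_t,b_t),\qquad G_t=\Phi(x_t,a_{t+1},b_t)-E_{t+1}+1/T .$$

By (3) and (4),

$$G_t\ge\Phi(x_t,a_{t+1},b_t)-\min_{B_t}\Phi(\cdot,a_{t+1},b_{t+1})\ge0. \tag{5}$$

The last inequality holds because $\Phi$ is nondecreasing in $b$.

**Lemma 2** *For every stopping time $t_0\le T$ of the walk,*

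$$\mathbb E\sum_{t_0\le t<T}G_t\le6N+1+\beta\,\mathbb E\big[V(x_{t_0},b_{t_0})\,\mathbf 1_{\{t_0<T\}}\big].$$

*In particular, $\mathbb E\sum_{t<T}G_t\le2\beta N$.*

**Proof.** We have $G_t=E_t-E_{t+1}+\xi_{t+1}^Tx_t+1/T$. The vector $\xi_{t+1}$ has mean zero and is independent of $x_t$ and of the event $\{t_0\le t\}$. Hence the expected sum is at most $\mathbb E(E_{t_0}-E_T)+1$.

For any stopping time $t'\le T$ we have $\mathbb E\|a_{t'}\|\le1+(\mathbb E\|W_T\|^2)^{1/2}\le2$. Therefore $\mathbb E|f(x_{t'})+a_{t'}^Tx_{t'}|\le3N$. Apply this with $t'=t_0$ and $t'=T$, and use $V\ge0$. This gives the first bound. The second follows with $t_0=0$, since $V(x^0,b_0)\le N+1$. ∎

Let $\Phi^*=\Phi(\cdot,a_{k+1},b_\theta)$ be the penalty function of the problem to be solved.

**Lemma 3** *With probability at least $1-3/N$, the function $\Phi^*$ has a unique minimizer $x^*$ on $B_k$, and*

$$\|x^*-x_k\|\le r/4,\qquad \Phi^*(x)\ge\Phi^*(x^*)+\frac{\|x-x^*\|^2}{\beta N^{18}}\quad\text{for all }x\in B_k. \tag{6}$$

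**Proof.** Condition on $\theta$ and $\xi_1,\dots,\xi_k$. Then $\zeta=\xi_{k+1}$ is uniform on $[-s,s]^n$. Define

$$\psi(u)=\max_{x\in B_k}\big[\Phi(x_k,a_k+u,b_\theta)-\Phi(x,a_k+u,b_\theta)\big].$$

The bracket is affine in $u$ with gradient $x_k-x$. So $\psi$ is convex, nonnegative and $r$-Lipschitz. Since $b_{k+1}\le b_\theta\le b_k$, inequality (5) gives $\psi(\zeta)\le G_k$.

The index $k$ is uniform and independent of the walk. By Lemma 2, the unconditional mean of $\psi(\zeta)$ is at most $2\beta N/T=2\beta N^7s^2$. Apply Lemma A1 of the Appendix conditionally and take expectations. Its conclusions fail with probability at most

$$\frac2N+\frac{16N^5\cdot2\beta N^7s^2}{sr}=\frac2N+\frac{32}{N^2}\le\frac3N .$$

Suppose that they hold. Every minimizer $x^*$ of $\Phi^*$ on $B_k$ gives a subgradient $x_k-x^*$ of $\psi$ at $\zeta$. Thus $x^*$ is unique, and $\|x^*-x_k\|=\|\nabla\psi(\zeta)\|\le r/4$.

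Put $Q=3N^3r/s=3\beta N^{17}$. For $x\in B_k$ and any $u$,

$$\psi(\zeta)-[\Phi^*(x)-\Phi^*(x^*)]+u^T(x_k-x)\le\psi(\zeta+u)\le\psi(\zeta)+u^T(x_k-x^*)+Q\|u\|^2 .$$

The choice $u=(x^*-x)/(2Q)$ yields $\Phi^*(x)-\Phi^*(x^*)\ge\|x-x^*\|^2/(4Q)$. This implies (6). ∎

The next lemma takes the place of a constraint qualification.

**Lemma 4** *Let $\gamma=N^{-5}$. With probability at least $1-1/N$, no minimizer $x$ of $\Phi^*$ on $B_k$ satisfies $0<V(x,b_\theta)<\gamma$.*

**Proof.** Let $t_0$ be the first $t$ with $V(x_t,b_t)\le2\gamma$, and let $t_0=T$ if there is none. If $k<t_0$, then on $B_k$ we have $V(\cdot,b_\theta)\ge2\gamma-Nr-\tau\ge\gamma$. It remains to bound the probability that $k\ge t_0$ and some minimizer is infeasible.

Fix the walk. For $\vartheta\in[t,t+1]$ let $v_t(\vartheta)=\min_{B_t}\Phi(\cdot,a_{t+1},b_\vartheta)$. This function is Lipschitz and nonincreasing. If some minimizer at $\vartheta$ is infeasible, then keeping that point shows

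$$v_t(\vartheta+\epsilon)\le v_t(\vartheta)-\beta\tau\epsilon\qquad\text{for all small }\epsilon>0 .$$

Hence the set of such $\vartheta$ has measure at most $(v_t(t)-v_t(t+1))/(\beta\tau)$. By (5), this is at most $G_t/(\beta\tau)$.

Since $\theta$ is uniform and independent of the walk, Lemma 2 bounds the probability in question by

$$\frac{1}{\beta\tau T}\,\mathbb E\sum_{t_0\le t<T}G_t\le\frac{N^3(6N+1+2\beta\gamma)}{\beta}\le\frac7{N^3}+\frac2{N^2}\le\frac1N .\qquad∎$$

**Theorem 1** *Assume B1–B3 and let $\beta\ge N^7$. With probability at least $1-7/N$ over the perturbation and the random choices of the method, there is a point $x^*$ with the following properties.*

*(i) For every $\varepsilon\le1/10$, the method returns a point within $\varepsilon$ of $x^*$ after at most $\lceil\beta^{20/\nu}\rceil+O(\nu^{-1}\log\log(1/\varepsilon))$ evaluations.*

*(ii) Whenever $\|x-x^*\|\le\beta^{-10/\nu}$,*

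$$\Phi(x,a,b)\ge\Phi(x^*,a,b)+\frac{\|x-x^*\|^2}{\beta N^{18}} .$$

*(iii) One of two cases holds.*

* *The point $x^*$ is a strict local minimizer of (1), and it is a KKT point with multipliers of sum at most $\beta$.*
* *We have $V(x^*,b)\ge N^{-5}$, and a convex combination of the gradients of the most violated constraints at $x^*$ has norm at most $2N/\beta$.*

*(iv) If $x^0$ is feasible for (1), the first case holds.*

**Proof.** By Lemma 1 it suffices to show that the conclusions fail with probability at most $6/N$ in the forward model. There we write $(a,b)$ for $(a_{k+1},b_\theta)$. We discard the following events:

* the bounds on $(a_0,b_0)$ fail, which has probability at most $1/N$;
* the conclusion of Lemma 3 or Lemma 4 fails, which has probability at most $4/N$;
* $\|W_k\|>1/2$, which has probability at most $4N^{-5}\le1/N$.

On the remaining event, $\|a_k\|$, $\|a\|$ and $\|b\|_\infty$ are at most $2$. Let $x^*$ be the point of Lemma 3.

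Because $x^0$ is a candidate at each step of Phase 1, we have $\Phi(x_k,a_k,b_k)\le\Phi(x^0,a_k,b_k)$. Also $|f(x)+a_k^Tx|\le3N$ on $\mathcal B$. It follows that

$$V(x^*,b)\le V(x_k,b_k)+Nr\le V(x^0,b)+\tau+6N/\beta+Nr\le V(x^0,b)+\gamma/2. \tag{7}$$

Thus $V(x^*,0)\le V(x^0,0)+5$, and B1 gives $\|x^*\|\le R-1$. So the full ball of radius $r/2$ about $x^*$ lies in $B_k$. Now (ii) follows from (6) and (4).

In particular, (2) holds at $x^*$. If $V(x^*,b)=0$, then (ii) and (2) give the first case of (iii). Otherwise $V(x^*,b)\ge\gamma$ by Lemma 4, and dividing (2) by $\beta$ gives the second case. If $x^0$ is feasible, (7) excludes the second case. This proves (iii) and (iv).

For (i), we show by induction that $\|z_j-x^*\|\le\rho_j\le r/4$. For $j=0$ this is part of (6). If it holds for $j$, then $x^*\in B(z_j,\rho_j)\subset B_k$. By (3) and (6),

$$\|z_{j+1}-x^*\|^2\le3\beta^2N^{19}\rho_j^{2+\nu}\le\beta^5\rho_j^{2+\nu}=\rho_{j+1}^2 .$$

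Since $\rho_j^\nu\le\beta^{-7}$, we also have $\rho_{j+1}\le\rho_j^{1+\nu/7}$. This completes the induction and shows that $\log(1/\rho_j)\ge(1+\nu/7)^j$. Phase 1 uses at most $T$ evaluations, so (i) follows. ∎

**Remark 1** The second case of (iii) is the trap described in the concluding remarks of [13]. It cannot occur if the $h_i$ are concave, $\beta\ge5N^7$, and (1) has a feasible point $\bar x\in\mathcal B$. Indeed, by concavity, any convex combination as in (iii) has inner product at least $N^{-5}$ with $\bar x-x^*$. Its norm is therefore at least $N^{-6}/2>2N/\beta$. The objective may still be nonconvex.

## 6. Lower bounds

The symbols of Sections 4 and 5 are reassigned here. The integer $J$ is large, $d=50J$ and $A_j=16^{j-J}$. The letter $C$ denotes absolute constants.

Both bounds use a function that behaves like a binary counter. It reveals exponentially many hidden vectors one at a time, while reusing only $2J$ blocks of variables.

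Choose smooth nondecreasing functions $\chi$ and $\alpha$ as follows:

* $\chi=0$ on $(-\infty,0.6]$, $\chi=1$ on $[0.9,\infty)$, and $\chi'\le4$;
* $\alpha=0$ on $(-\infty,1/2]$, $\alpha'=1$ on $[0.6,\infty)$, and $\alpha'\le1$.

We define functions $\Gamma_j$ of $K_j=2^{j+1}-2$ ordered variables in $[0,1]$. Let $\Gamma_0=0$. For $j\ge1$ the variables are $(p,c,q,c')$, where $p,q\in[0,1]^{K_{j-1}}$, and

$$\Gamma_j=(1-\chi(c))\big[\Gamma_{j-1}(p)-A_j\kappa(p)c\big]+\chi(c)\big[\Gamma_{j-1}(q)-A_j\kappa(q)c'\big]-9A_j\alpha(c). \tag{8}$$

Here $\kappa(p)$ is $\chi$ of the last coordinate of $p$, and $\kappa=1$ if $j=1$.

The variables $c$ and $c'$ have *level* $j$ and *labels* $2j-1$ and $2j$, respectively. The coordinates of $p$ and $q$ keep the levels and labels they have in $\Gamma_{j-1}$. Write $\Gamma=\Gamma_J$ and $K=K_J$.

**Lemma 5** *Let $t\in[0,1]^{K_j}$.*

*(i) We have $-7A_j\le\Gamma_j\le0$, and $\Gamma_j$ is nonincreasing in each variable.*

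*(ii) If $t_l<1/2$ for all $l\ge k$, then $\Gamma_j(t)=\Gamma_j(t_1,\dots,t_k,0,\dots,0)$.*

*(iii) If the last coordinate of $t$ is below $0.9$, there is an index $k$, of some level $i$, with $t_k<0.9$ and $\partial_k\Gamma_j(t)\le-A_i$. Moreover, when the variables with other labels are held fixed, $\Gamma_j$ depends on no variable with the label of $t_k$ except $t_k$.*

**Proof.** We use induction on $j$.

(i) Both brackets in (8) lie in $[-2A_j,0]$, and $0\le\alpha\le1/2$. This gives the bounds. Monotonicity in $p$, $q$ and $c'$ is immediate. For $0.6\le c\le0.9$,

$$\partial_c\Gamma_j\le4\cdot2A_j-9A_j=-A_j. \tag{9}$$

For other values of $c$ we have $\chi'(c)=0$, and the remaining terms of $\partial_c\Gamma_j$ are nonpositive.

(ii) If $t_k$ belongs to $p$, then $\chi(c)=\alpha(c)=\kappa(p)=0$. So $\Gamma_j=\Gamma_{j-1}(p)$ at both points, and induction applies. If $t_k=c$, then $\chi(c)=0$, so $q$ and $c'$ do not appear. If $t_k$ belongs to $q$, then $\kappa(q)=0$, so $c'$ does not appear and induction applies to $q$. The case $t_k=c'$ is trivial.

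(iii) The labels of $c$ and $c'$ each occur once. We may therefore take $t_k=c$ if $0.6<c<0.9$, by (9). We may also take $t_k=c$ if $c\le0.6$ and $\kappa(p)=1$. If $c\ge0.9$ and $\kappa(q)=1$, take $t_k=c'$.

Suppose next that $c\le0.6$ and $\kappa(p)<1$. Then the last coordinate of $p$ is below $0.9$, and

$$\Gamma_j=\Gamma_{j-1}(p)-A_jc\,\kappa(p)-9A_j\alpha(c).$$

Take the index that induction supplies for $p$. The added term $-A_jc\,\kappa(p)$ is nonincreasing in $p$. It involves only the last coordinate of $p$, whose label occurs once in $p$. So both assertions persist. The case $c\ge0.9$, $\kappa(q)<1$ is the same, with $q$ and $c'$ in place of $p$ and $c$. ∎

Split $x\in\mathbb R^{2Jd}$ into blocks $x_1,\dots,x_{2J}\in\mathbb R^d$. Block $x_B$ has label $B$ and level $\lceil B/2\rceil$. Let $u_1,\dots,u_K$ be independent random vectors. Let $c_k(x)\in[0,1]$ be a smooth function of the block that has the label of $t_k$, depending also on $u_k$. Put

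$$G(x)=\Gamma(c_1(x),\dots,c_K(x)).$$

**Lemma 6** *Suppose that $\mathbb P(c_k(x)\ge1/2)\le e^{-d/20}$ for every fixed $x$ and $k$. Let a randomized algorithm make at most $2^J$ queries, each of which returns all derivatives of $G$ at a point. Then its output $\hat x$ satisfies $c_K(\hat x)<1/2$ with probability at least $1-2^{-J}$.*

**Proof.** Fix the random choices of the algorithm. Pad the run and treat the output as query number $K$.

Consider a modified run in which query $k$ is answered using $\Gamma(c_1,\dots,c_k,0,\dots,0)$. Its $k$th query point depends only on $u_1,\dots,u_{k-1}$. Hence, except with probability $K^2e^{-d/20}\le2^{-J}$, for every $k$ the $k$th query point has $c_l<1/2$ for all $l\ge k$.

These inequalities also hold near the query points. By Lemma 5(ii), the modified run then coincides with the true run. ∎

In the next two theorems, an algorithm is given the perturbation and everything about the problem except the vectors $u_k$. Averaging over the $u_k$ yields a fixed hard problem for each algorithm.

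**Theorem 2** *For every large $J$ there is a family of $C^\infty$ problems (1) in $n=100J^2$ variables, with one ball constraint and the strictly feasible initial guess $x^0=0$, having the following properties.*

*(i) The values, gradients and Hessians are bounded by $Cn$ on $\mathcal B$. For each $\nu\in(0,1]$, assumptions B1 and B2 hold with $N=Cn\,4^{\nu J}$.*

*(ii) Take any distribution of $(a,b)$ with $\|a\|\le1$ and $|b|\le1$, and any randomized algorithm that makes at most $2^J$ evaluations. On some member of the family, its output is within $1/2$ of a local minimizer with probability at most $2^{-J}$.*

**Proof.** Let $\varphi:\mathbb R\to[0,1]$ be smooth with period $2$. We require $\varphi(t)=t^2$ for $|t|\le0.99$ and $\varphi(t)\ge0.98$ for $0.99\le|t|\le1$. Its mean is at most $0.34$.

Put $r_j=A_j^{1/2}$, and let $u_k$ be uniform on $[-1,1]^d$. If $t_k$ has label $B$ and level $j$, set

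$$c_k(x)=\frac1d\sum_{l=1}^d\varphi(x_{B,l}/r_j-u_{k,l}).$$

Hoeffding's inequality gives $\mathbb P(c_k(x)\ge1/2)\le\exp(-2d(0.16)^2)\le e^{-d/20}$.

We first bound the derivatives of $G$. Let $D_j^i$ be the largest norm of the $i$th derivative in $x$ of any copy of $\Gamma_j$ occurring in $G$. For $i\le3$, a function $c_k$ of level $j$ has $i$th derivative at most $Cr_j^{-i}$. In (8), the $i$th derivatives of the two copies of $\Gamma_{j-1}$ enter as a convex combination. The product rule therefore gives

$$D_j^i\le D_{j-1}^i+C\sum_{l<i}r_j^{\,l-i}D_{j-1}^l+Cr_j^{\,2-i},\qquad D_j^0\le7r_j^2 .$$

As $r_j=4^{j-J}$, we obtain successively $D_j^1\le Cr_j$, $D_j^2\le Cj$ and $D_j^3\le C4^J$.

Define

$$f(x)=\tfrac12\|x\|^2+d\,G(x),\qquad h(x)=R_0^2-\|x\|^2 ,$$

where $R_0=Cd$ is at least $3+d\sup\|\nabla G\|$. Take $R=R_0+3$. The Hessian of $f$ is bounded by $Cn$ and has Lipschitz constant at most $Cn4^J$. Interpolating between these two bounds gives (i).

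On the boundary of the feasible set, $\|x\|\ge R_0-1$ and $x^T(\nabla f+a)>0$. So every local minimizer is interior.

Now let $c_K(x)<0.9$, and take $k$ from Lemma 5(iii), with label $B$ and level $j$. Since $c_k(x)<0.9$, at least $0.08d\ge2$ of the terms defining $c_k$ lie in the interior of a quadratic piece of $\varphi$. Choose a unit vector $v$ supported on two of these coordinates and orthogonal to $\nabla c_k(x)$. Along $v$ only the variable $t_k$ affects $\Gamma$, and so

$$v^T\nabla^2f(x)v=1+d\,\partial_k\Gamma\cdot\frac{2}{d\,r_j^2}\le-1 .$$

Thus every local minimizer has $c_K\ge0.9$, whatever $a$ is.

Finally, $c_K$ has Lipschitz constant $C/\sqrt d$. For large $J$, a point with $c_K<1/2$ is therefore farther than $1/2$ from all local minimizers. Lemma 6 gives (ii). ∎

**Remark 2** Fix $\nu$, let $N$ be large, and take $J=\lfloor(\log_4N)/(2\nu)\rfloor$. Then B1 and B2 hold with this $N$, and $2^J\ge\frac12N^{1/(4\nu)}$. Theorem 1 with $\beta=N^7$ gives the upper bound $O(N^{140/\nu})$ at any fixed accuracy. So under B1–B3 and from a feasible initial guess, the evaluation complexity is $N^{\Theta(1/\nu)}$.

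For equality constraints we need a first order version of this construction.

**Lemma 7** *There is a random smooth function $\phi$ on $\mathbb R^{2Jd}$, built from a function $G$ to which Lemma 6 applies, with the following properties.*

*(i) The derivatives of $\phi$ of orders one to three are bounded by $C^J$. If $\|x_B\|\le6$ for all $B$, then $|\phi(x)|\le2J$.*

*(ii) If $c_K(x)<0.9$, there is a unit vector $v$ supported on one block $B$ with $v^T\nabla\phi(x)\le-1/400$. Moreover, either $\|x_B\|<4$ or $v=-x_B/\|x_B\|$.*

*(iii) The sets $\{c_K\ge0.9\}$ and $\{c_K<1/2\}$ are at distance at least $2/3$.*

**Proof.** Let $u_k$ be uniform in the ball of radius $2$ in $\mathbb R^d$. For $t_k$ of label $B$ and level $j$, put

$$c_k(x)=\frac1{1+\|x_B/A_j-u_k\|^2},\qquad \phi(x)=G(x)+\frac1{300}\sum_B\big(A_{\lceil B/2\rceil}^2+\|x_B\|^2\big)^{1/2}.$$

The inequality $c_k\ge1/2$ means $\|x_B/A_j-u_k\|\le1$, which has probability at most $2^{-d}$. The inequality $c_k\ge0.9$ means $\|x_B/A_j-u_k\|\le1/3$. As $A_J=1$, this proves (iii).

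In the variable $16^Jx$, all $c_k$ have derivatives of order at most three bounded by $C$. By (8), each level then multiplies the corresponding bound for $G$ by at most a constant. Together with $|G|\le7$, this gives (i).

For (ii), suppose first that some block, of level $j$, has $\|x_B\|\ge4A_j$. Take $v=-x_B/\|x_B\|$. All functions $c_k$ of this block increase along $v$, so $G$ does not increase. The second term of $\phi$ has derivative at most $-4/(300\sqrt{17})<-1/400$.

Otherwise take $k$ from Lemma 5(iii), with label $B$ and level $j$. Then $\rho=\|x_B/A_j-u_k\|$ lies in $(1/3,6)$. Let $v$ point from $x_B$ toward $A_ju_k$. Along $v$, the function $c_k$ increases at the rate

$$\frac{2\rho}{A_j(1+\rho^2)^2}\ge\frac1{120A_j}.$$

Hence $v^T\nabla\phi\le-1/120+1/300<-1/400$. ∎

We now add to (1) a constraint $g(x)=b_0$ with a random right-hand side. Its violation is included in $V$, and $g$ is included in B2.

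**Theorem 3** *For every large $J$ there is a family of $C^\infty$ problems in $n=\Theta(J^2)$ variables, with $O(J)$ inequalities and one equality, and there are numbers $N=n^{O(1)}$ and $\sigma\ge1/N$, having the following properties.*

*(i) Assumptions B1 and B2 hold with $\nu=1$. At the common initial guess, the unperturbed equality holds, its gradient has norm one, and every inequality has slack at least $1/N$.*

*(ii) Let the entries of $a$, $b$ and $b_0$ be independent and uniform on $[-\sigma,\sigma]$. The perturbed feasible set is nonempty and compact.*

*(iii) Take any randomized algorithm that makes at most $2^J$ evaluations. On some member of the family, its output is within $1/2$ of a KKT point or a local minimizer with probability $O(1/J)$.*

**Proof.** The equality will force a feasible point to reproduce the binary digits of its own right-hand side. After $L$ digits the constraint is so flat that it can contain $\phi$ without violating B2.

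*Construction.* Let $L=C_1J$, where $C_1\ge10$ is a large integer. Put $\delta=L^{-2}$, $\eta=L^{-3}/2$ and $\sigma=L^{-10}$. Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'\le2$. Define

$$D(z)=S\big((z-\tfrac12)/\delta+\tfrac12\big),\qquad S_j=S(s-2j+1).$$

Thus $D(z)=0$ for $z\le\frac12-\frac\delta2$, and $D(z)=1$ for $z\ge\frac12+\frac\delta2$.

The variables are $s\in\mathbb R$, $z\in\mathbb R^{L+1}$ and $x\in\mathbb R^{2Jd}$. With $\phi$ from Lemma 7, let

$$g_{L+1}=z_{L+1}-\eta\phi(x),\qquad g_j=(1-S_j)z_j+S_j\,\frac{D(z_j)+g_{j+1}}2\quad(j=L,\dots,1).$$

The objective is $-s+\delta z_{L+1}/20$, and the equality is $g_1-1/3=b_0$. Before perturbation, the inequalities are

$$-1\le s\le2L+1,\qquad 0\le z_j\le1\ \ (j\le L+1),\qquad \|x_B\|^2\le25\ \ (B\le2J),$$

$$(z_j-\tfrac12)^2+\delta^2\big(1-2S(s-2j+2)\big)\ge0\qquad(j\le L). \tag{10}$$

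The initial guess is $s=-1/2$, $z_1=1/3$, $z_j=1/2$ for $j>1$, and $x=0$.

Assumption B1 holds with $R=O(L)$. The function $\phi$ enters $g_1$ only through the term $-2^{-L}S_L\eta\phi(x)$. For large $C_1$, the factor $2^{-L}$ absorbs the bound $C^J$ in Lemma 7(i). All other terms have derivatives of order at most three bounded by $L^{O(1)}$ on $\mathcal B$.

At the initial guess, all slacks are at least $\delta^2$, and $g_1=z_1$ nearby. Changing $z_1$ by $b_0$ gives a feasible point. This proves (i) and (ii).

*The digits.* Let $\rho_j$ be the fractional part of $2^{j-1}(1/3+b_0)$. Then $\rho_j=(D_j+\rho_{j+1})/2$ with $D_j\in\{0,1\}$. We claim that, except with probability $O(1/L)$,

$$\operatorname{dist}\big(\rho_j,\{0,\tfrac12,1\}\big)\ge4\delta\qquad(j\le L+1). \tag{11}$$

Indeed, $2^{j-1}/3$ is at distance $1/6$ from $\frac12\mathbb Z$. So (11) holds for $j$ if $2^{j-1}\sigma\le1/12$. For any other $j$, the number $2^{j-1}b_0$ is uniform on an interval of length at least $1/6$, and (11) fails with probability $O(\delta)$. Summing over $j$ proves the claim.

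Assume (11), and consider a feasible point. We have $|\eta\phi|\le\delta/2$, so backward induction gives $g_j\in[-\delta,1+\delta]$ for all $j$.

Suppose that $g_j=\rho_j$ and $S_j>0$. Then $S(s-2j+2)=1$. The perturbed constraint (10) gives $|z_j-\frac12|>\delta/2$, so $D(z_j)\in\{0,1\}$. If $D(z_j)=0$, both terms averaged in $g_j$ are at most $\frac12+\frac\delta2$. If $D(z_j)=1$, both are at least $\frac12-\frac\delta2$. By (11), in either case $D(z_j)=D_j$.

If moreover $S_j=1$, it follows that $g_{j+1}=\rho_{j+1}$. Since $g_1=\rho_1$, induction shows that $g_j=\rho_j$ whenever $S_i=1$ for all $i<j$.

We now construct smooth feasible arcs along which the perturbed objective has negative derivative. The starting point of such an arc is neither a KKT point nor a local minimizer.

*Case 1: $s<2L$.* Let $j\ge1$ be the least index with $s<2j$. Then $S_i=1$ for $i<j$ and $S_i=0$ for $i>j$, and this remains true when $s$ increases slightly. We have $g_j=\rho_j$. Also $D=D_j$ near $z_j$. This was shown above if $S_j>0$, and it follows from $z_j=\rho_j$ and (11) if $S_j=0$.

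We vary only $s$, $z_j$ and $z_{j+1}$. In the coordinates $p=z_j-\rho_j$ and $q=(g_{j+1}-\rho_{j+1})/2$, the equality reads

$$(1-S_j)p+S_jq=0 .$$

So $(p,q)=\omega\,(S_j,S_j-1)$, where $\omega=p-q$ and $|\omega|\le2$. With $M=5/\delta$, follow the arc

$$s(\epsilon)=s+\epsilon,\qquad (p,q)(\epsilon)=(1-M\epsilon)\,\omega\,\big(S_j(s+\epsilon),\,S_j(s+\epsilon)-1\big).$$

It satisfies the equality. At $\epsilon=0$ we have $|\dot p+Mp|\le4$ and $|\dot q+Mq|\le4$.

We check the inequalities that could be active.

* If a bound on $z_j$ or the $j$th constraint (10) is active, then $|p|\ge\delta$ by (11). So $z_j$ moves strictly toward $\rho_j$, which increases the slack.
* The $j$th constraint (10) varies with $s$ only when $s<2j-1$. In that case $z_j=\rho_j$ and the constraint is inactive.
* If a bound on $z_{j+1}$ is active, then $|q|\ge\delta$, and $z_{j+1}$ moves strictly into its interval.
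* The constraints (10) with index above $j$ are inactive, and those with index below $j$ are unchanged. The bounds on $s$ allow it to increase.

Thus the arc is feasible for small $\epsilon\ge0$. Since $|\dot z_j|$ and $|\dot z_{j+1}|$ are at most $2M$, the perturbed objective has derivative at most

$$-1+2M\delta/20+\sigma(1+4M)<0 .$$

*Case 2: $s\ge2L$ and $c_K(x)<0.9$.* Here $z_{L+1}=\rho_{L+1}+\eta\phi(x)$, and the bounds on $z_{L+1}$ are inactive. Move $x$ along the vector $v$ of Lemma 7(ii), and adjust $z_{L+1}$ to preserve this equation. The arc is feasible. The perturbed objective has derivative at most

$$-(\delta/20-\sigma)\,\eta/400+L\sigma ,$$

which is negative for large $L$.

Under (11), therefore, all KKT points and all local minimizers have $c_K(x)\ge0.9$. An evaluation of the problem can be simulated by one query to $G$. Lemmas 6 and 7(iii) now bound the probability in (iii) by $2^{-J}+O(1/L)$. ∎

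## 7. Concluding remarks

For perturbed inequality-constrained problems, a bounded level set of the violation and Hölder continuous Hessians are enough to reach superlinear convergence after polynomially many evaluations. From a feasible initial guess, the limit is a strict local minimizer with high probability. The second order hypotheses of [13] are not needed for this, while some quantitative form of its Lipschitz hypothesis is.

The extension to equalities fails at Lemma 4, which relaxes all constraints in one direction. Writing an equality as two inequalities does not help, because their right-hand sides then violate B3. Theorem 3 shows that no other algorithm avoids the difficulty. Its data are $C^\infty$, so the qualitative genericity theorem of [18] applies to them. Regularity for almost every perturbation therefore does not imply polynomial smoothed complexity.

Two questions remain open. The subproblems in Figure 1 are NP-hard in general, and we do not know whether the evaluation bound of Theorem 1 can be matched by a polynomial bound on arithmetic operations. Theorem 3 perturbs only the objective and the right-hand sides, and we do not know whether perturbing the constraint gradients as well restores a polynomial bound for equalities.

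## 8. Appendix

**Lemma A1.** *Let $\psi:\mathbb R^n\to[0,\infty)$ be convex and $r$-Lipschitz, let $n\le N$, and let $\zeta$ be uniform on $[-s,s]^n$. With probability at least*

$$1-\frac2N-\frac{16N^5\,\mathbb E\psi(\zeta)}{sr},$$

*the function $\psi$ is differentiable at $\zeta$, satisfies $\|\nabla\psi(\zeta)\|\le r/4$, and obeys*

$$\psi(\zeta+u)\le\psi(\zeta)+\nabla\psi(\zeta)^Tu+3N^3(r/s)\|u\|^2\qquad\text{for all }u\in\mathbb R^n. \tag{12}$$

**Proof.** Differentiability holds almost surely. Let $\mathcal E$ be the event that $|\zeta_i|\le(1-N^{-2})s$ for all $i$. It has probability at least $1-1/N$.

Fix all coordinates except $\zeta_i$, and let $\bar\psi_i$ be the mean of $\psi$ over $\zeta_i\in[-s,s]$. On $\mathcal E$, integrate the tangent line inequality over a segment of length $N^{-2}s$ that starts at $\zeta_i$ and goes in the direction of increase. Since $\psi\ge0$, this gives

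$$\tfrac12|\partial_i\psi(\zeta)|\,(N^{-2}s)^2\le2s\bar\psi_i .$$

Summing over $i$, we obtain $\mathbb E[\|\nabla\psi(\zeta)\|\mathbf 1_{\mathcal E}]\le4N^5\mathbb E\psi(\zeta)/s$. By Markov's inequality, the event $\mathcal E\cap\{\|\nabla\psi(\zeta)\|>r/4\}$ has probability at most $16N^5\mathbb E\psi(\zeta)/(sr)$.

On each line parallel to the $i$th axis, the second derivative of $\psi$ is a positive measure $\mu$ of total mass at most $2r$. Put $\Lambda=3N^2r/s$. By the Hardy–Littlewood maximal inequality, outside a set of $\zeta_i$ of length at most $6r/\Lambda$,

$$\mu([\zeta_i-t,\zeta_i+t])\le2\Lambda t\qquad\text{for all }t>0 .$$

The exceptional set has probability at most $N^{-2}$. So with probability at least $1-1/N$, for every coordinate vector $e_i$ and every real $t$,

$$\psi(\zeta+te_i)\le\psi(\zeta)+t\,\partial_i\psi(\zeta)+\Lambda t^2 .$$

By convexity, $\psi(\zeta+u)\le\frac1n\sum_i\psi(\zeta+nu_ie_i)$. This gives (12), because $n\Lambda\le3N^3r/s$. ∎

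## References

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Programming, 195, 2022.

[2] O. Angel, S. Bubeck, Y. Peres and F. Wei, *Local max-cut in smoothed polynomial time*, Proceedings of STOC, 2017.

[3] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM Journal on Optimization, 12(4), 2002.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari and K. Sridharan, *Second-order information in non-convex stochastic optimization: power and limitations*, Proceedings of COLT, 2020.

[5] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM Journal on Computing, 35(4), 2006.

[6] Y. Carmon, J. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming, 184, 2020.

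[7] C. Cartis, N. Gould and Ph. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

[8] F. H. Clarke, *A new approach to Lagrange multipliers*, Mathematics of Operations Research, 1(2), 1976.

[9] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[10] L. Devroye, G. Lugosi and G. Neu, *Prediction by random-walk perturbation*, Proceedings of COLT, 2013.

[11] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM Journal on Optimization, 26(1), 2016.

[12] M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Transactions on Algorithms, 13(2), 2017.

[13] I. Griva, D. F. Shanno, R. J. Vanderbei and H. Y. Benson, *Global convergence of a primal-dual interior-point method for nonlinear programming*, Algorithmic Operations Research, 3, 12–29, 2008.

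[14] G. Haeser, H. Liu and Y. Ye, *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary*, Math. Programming, 178, 2019.

[15] O. Hinder and Y. Ye, *Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints*, arXiv:1807.00404.

[16] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, Journal of Machine Learning Research, 23, 2022.

[17] D. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, Journal of the ACM, 51(3), 2004.

[18] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Mathematics of Operations Research, 4(4), 1979.

[19] H. Whitney, *A function not constant on a connected set of critical points*, Duke Mathematical Journal, 1(4), 1935.
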